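\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Permutation-invariant regret minimization]{One Algorithm is Optimal for Gains and Losses in Regret Minimization: The Permutation-Invariant Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{regret minimization; expert advice; instance optimality; symmetric norm; sparse}

\begin{document}

\begin{abstract}
Kwon and Perchet showed that, in non-stochastic regret minimization with $d$ decisions, sparse gains and sparse losses have minimax regrets of different orders, and attained them with different algorithms. We solve the full-information problem for every assumption which, like sparsity, is preserved when the stages are reordered and the decisions are relabeled separately at each stage. We construct one parameter-free algorithm which, on every sequence, does as well as a decision maker who was given the sequence in advance up to such permutations, within universal multiplicative and additive constants. It therefore satisfies at once, up to these constants, all invariant regret bounds that any algorithm can satisfy. We also give a formula for this optimal regret, valid in all dimensions and at all horizons. As applications, we find the minimax regret for gains and for losses bounded in an arbitrary symmetric norm, and for gains whose sparsity varies over time.
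\end{abstract}

\maketitle

\section{Introduction}

In regret minimization with full information \cite{hannan,cbl}, a decision maker repeatedly picks one of $d$ decisions, sees the outcomes of all of them, and is compared with the best fixed decision. If the outcomes are only known to lie in $[0,1]$, the minimax regret over a long horizon $T$ has order $\sqrt{T\log d}$, whether they are gains or losses. Kwon and Perchet \cite{kp} found that structure breaks this equivalence. With at most $s$ nonzero outcomes per stage, the order is $\sqrt{T\log (2s)}$ for gains and $\sqrt{Ts\log(d)/d}$ for losses. They attain the first rate with an $\ell^p$ regularizer tuned to $s$, and the second with exponential weights. Each case has its own lower bound and its own scheme for unknown $s$.

This raises two questions. Which feature of an assumption determines the regret, and why is it sensitive to the sign of the outcomes? And must the algorithm be redesigned for each assumption? We answer both for all assumptions that share the symmetries of sparsity, namely reordering the stages and permuting the coordinates of each outcome vector separately. Examples are bounds in any symmetric norm, a fixed list of prizes distributed by rank at each stage, sparsity that holds only on average, and any mixture of gain stages and loss stages of these kinds.

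Earlier general results treat one known assumption at a time. Srebro, Sridharan and Tewari \cite{sst} proved that for centrally symmetric convex sets of actions and losses, some instance of mirror descent is optimal up to logarithmic factors. Gatmiry, Schneider and Jegelka \cite{gsj} removed these factors and computed the regularizer, in time exponential in the dimension. Their regularizer depends on the loss set, and central symmetry rules out any difference between gains and losses. Foster, Rakhlin and Sridharan \cite{frs} gave conditions under which a prescribed data-dependent bound is achievable. Combining algorithms gives adaptation to a prescribed list of norms \cite{fkms,bckp}, at a price that grows with the list. To our knowledge, no algorithm was known to be optimal for all invariant assumptions simultaneously.

Other adaptive guarantees follow a given decision through time. They include bounds in terms of the losses of the comparator \cite{ls,clw} or of the regret of Follow-the-Leader \cite{smart}. These bounds are not invariant in our sense, and our result does not subsume them.

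Our benchmark is a decision maker who knows the instance up to permutations. This idea comes from instance optimality in computational geometry \cite{abc} and in distribution estimation \cite{os,vv}. The proofs also borrow several ideas. We tune by accumulated cost, as in AdaHedge \cite{adahedge,op}, and use doubly exponential scales, as in generic chaining \cite{talagrand}. The lower bound proceeds by successive halvings, as in \cite{bps}. Condition (A2) below is a one-sided, time-averaged form of the balanced adversaries of \cite{gps}.

\subsection{Summary of Results}

For a sequence $\bo$ of outcome vectors in $[0,1]^d$, let $v(\bo)$ be the minimax regret when $\bo$ is known in advance up to the permutations above. Our main result, Theorem~\ref{thm:main}, is that one algorithm guarantees
\[ R_T(\bo)\leq C\,v(\bo)+18\qquad\text{for all $d$, $T$ and $\bo$,} \]
where $C$ is a universal constant. Its only input is $d$, and it uses $O(d\log^2d)$ arithmetic operations per stage. It is not told whether it faces gains or losses. Proposition~\ref{prop:sharp} shows that the statement becomes false without an additive constant, or if the benchmark also knows the order of the stages.

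The proof goes through an explicit quantity $\Psi(\bo)$. Theorem~\ref{thm:upper} bounds the regret of the algorithm in terms of $\Psi(\bo)$, and Theorem~\ref{thm:lower} bounds $\Psi(\bo)$ in terms of $v(\bo)$. A single linear constraint in the definition of $\Psi$ accounts for the difference between gains and losses.

Evaluating $\Psi$ gives the minimax rate for every permutation-invariant outcome set (Theorem~\ref{thm:sets}). For symmetric norms it has the closed forms shown in Figure~\ref{fig:rates} (Theorem~\ref{thm:norms}). Finally, Theorem~\ref{thm:varying} gives the minimax regret for gains with varying sparsity levels $s_t$. It can exceed the natural guess $\sqrt{\sum_t\log(2s_t)}$ by a factor of order $\sqrt{\log\log d}$.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|}
\hline
Constraint & Gains & Losses\\
\hline
Symmetric norm & $\sqrt{T\sum_{k}a_k^2/k}$ & $\sqrt{Ta_d\big(\log(1/a_d)+\sum_{k}a_k/k\big)}$\\
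\hline
$\ell^p$ norm, $1\leq p\leq\log d$ & $\sqrt{Tp}$ & $\sqrt{Td^{-1/p}\big(p+\log(d)/p\big)}$\\
\hline
$s$-sparse \cite{kp} & $\sqrt{T\log(2s)}$ & $\sqrt{Ts\log(d)/d}$\\
\hline
\end{tabular}
\caption{Order of the minimax regret for large $T$. In the first two rows, outcomes have norm at most $1$, and $a_k=1/\|e_1+\dots+e_k\|$ with $a_1=1$. The same algorithm attains every entry.}
\label{fig:rates}
\end{figure}

\subsection{General Model and Notation}

Let $d\geq2$ and $[d]=\{1,\dots,d\}$, and let $\Delta_d$ be the probability simplex. We write $\one$ for the all-ones vector, $\one_A$ for the indicator vector of $A\subset[d]$, and $y^\pm=\max(\pm y,0)$. Scalar functions act on vectors coordinatewise. The symbol $\asymp$ means equality up to universal multiplicative constants.

Outcomes are written as gains $\omega_t\in[0,1]^d$, a loss vector $\ell_t$ being encoded as $\one-\ell_t$. A strategy chooses $x_t\in\Delta_d$ as a function of $\omega_1,\dots,\omega_{t-1}$. Let $\bar\omega_t$ be the mean of the coordinates of $\omega_t$, and let $g_t=\omega_t-\bar\omega_t\one$ be the \emph{centered} outcome. The regret on $\bo=(\omega_1,\dots,\omega_T)$ is
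\[ R_T(\bo)=\max_{i\in[d]}\sum_{t=1}^T\ip{\omega_t}{e_i-x_t}=\max_{i\in[d]}\sum_{t=1}^T\ip{g_t}{e_i-x_t}. \]

The \emph{orbit} $[\bo]$ consists of the sequences obtained from $\bo$ by reordering the stages and permuting the coordinates of each vector separately. A class of sequences is \emph{invariant} if it is a union of orbits, and a function is invariant if it is constant on orbits. For a class $\mathcal C$ of sequences of length $T$, we set
\[ v(\mathcal C)=\inf_{\text{strat.}}\ \sup_{\bo\in\mathcal C}R_T(\bo),\qquad v(\bo)=v([\bo]). \]

For $n\geq0$ let $k_n=2^{2^{n+1}-1}$. Let $N$ be the largest $n$ with $k_n\leq d$, and let $L=2^{N+1}-1$, so that $2^L\leq d<2^{2L+1}$. The \emph{level} of $j\in[L]$ is $n(j)=\lfloor\log_2j\rfloor$. Level $n\in\{0,\dots,N\}$ contains $2^n$ indices $j$, all of which satisfy $2^j\leq k_n$. For $z\in\mathbb R^d$ and $\beta>0$, put
\[ \|z\|_{[k]}=\max\{\|z\|_1,\,k\|z\|_\infty\},\qquad f_\beta(y)=\min\{y^2/\beta,\,|y|\}. \]
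Note that $\beta f_\beta(y)$ is nondecreasing in $\beta$, and that
\begin{equation}\label{eq:f}
|y|-\beta/4\leq f_\beta(y)\leq|y|.
\end{equation}

\begin{definition}
An \emph{allocation} for $\bo$ is a family of vectors $z_{t,n}\in\mathbb R_+^d$, for $t\in[T]$ and $0\leq n\leq N$, such that
\[ \text{(A1)}\quad\sum_{n}\|z_{t,n}\|_{[k_n]}\leq1\ \text{ for all $t$},\qquad\qquad
\text{(A2)}\quad\sum_{t}\ip{z_{t,n}}{g_t}\geq0\ \text{ for all $n$}. \]
Taking the supremum over allocations and over $\beta_0,\dots,\beta_N>0$, we define
\begin{equation}\label{eq:psi}
\Psi(\bo)=\sup\ \sum_{n=0}^N\min\Big\{2^n\beta_n,\ \sum_{t=1}^T\ip{z_{t,n}}{f_{\beta_n}(g_t)}\Big\}.
\end{equation}
\end{definition}

The function $\Psi$ is invariant. To interpret it, suppose that Nature runs a knockout tournament between decisions. Level $n$ consists of $2^n$ elimination phases with at most $k_n$ contestants, and the winners of each phase gain a lead of order $\beta_n$. The vector $z_{t,n}$ says which entries of $g_t$ are handed to these contestants. By (A1), each stage is used at most once. By (A2), the contestants do on average at least as well as the other decisions, to which the decision maker could otherwise switch.

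Condition (A2) is the only part of the definition that changes when $g_t$ is replaced by $-g_t$. Nature may concentrate gains on a few contestants freely, but losses concentrated on them must be offset by gains.

\section{When Nothing is Known About the Outcomes}

\subsection{A Layered Mirror Descent Algorithm}\label{sec:algo}

The algorithm is designed so that its own trajectory yields an allocation whose value is comparable to its regret. It has three features.

First, the learning rate applied to a weight depends on the size of that weight, and each level is tuned separately. Second, the weights may sum to less than one, and the remaining mass is spread uniformly. A weight then rises only through a positive centered outcome, which will give (A2) for small losses. Third, a large loss creates a debt, and part of the weights is withheld from play until later gains have repaid it. This will give (A2) for large losses.

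Let $u_j=8^{-j}$ for $0\leq j<L$, and $u_L=0$. For $j\in[L]$, \emph{layer} $j$ is the interval $[u_j,u_{j-1}]$, of width $w_j=u_{j-1}-u_j$. The part of a number $a\in[0,1]$ lying in layer $j$ is $[a]_j=\min\{w_j,(a-u_j)^+\}$, so that $a=\sum_j[a]_j$. Let $\mathcal P=\{p\in\mathbb R_+^d:\|p\|_1\leq1\}$.

The algorithm maintains $p_t\in\mathcal P$ and, for each level $n$, an \emph{account} $B_{t,n}>0$ and a \emph{debt} $Q_{t,n}\in\mathbb R$. Initially $p_1=0$, $B_{1,n}=2^{-n}$ and $Q_{1,n}=0$. Put
\[ \beta_{t,n}=\frac{B_{t,n}}{30\cdot2^n},\qquad H_t(a)=\sum_{j=1}^L\beta_{t,n(j)}\frac{[a]_j}{w_j}. \]
The function $H_t$ is continuous and strictly increasing on $[0,1]$, with $H_t(0)=0$. Let $D_t$ be the Bregman divergence of the regularizer $p\mapsto\sum_i\int_0^{p^{(i)}}H_t$. Stage $t$ proceeds as follows.

\begin{enumerate}[1.]
\item \emph{Play.} Let $r_t$ be the smallest $n$ with $Q_{t,n}>0$, or $N+1$ if there is none. Layer $j$ is \emph{open} if $n(j)<r_t$, and \emph{closed} otherwise. Set $y_t=\sum_{j\text{ open}}[p_t]_j$ and play
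\[ x_t=y_t+(1-\|y_t\|_1)\one/d. \]

\item \emph{Update the weights.} Observe $g_t$ and set
\[ \tilde p_t=\operatorname*{argmax}_{p\in\mathcal P}\big\{-\ip{p}{g_t^-}-D_t(p,p_t)\big\},\qquad
p_{t+1}=\operatorname*{argmax}_{p\in\mathcal P}\big\{\ip{p}{g_t^+}-D_t(p,\tilde p_t)\big\}. \]

\item \emph{Charge the moves.} For $i\in[d]$ and $j\in[L]$, let
\[ \delta_{t,j}^{(i)}=\begin{cases}
[p_t^{(i)}]_j-[\tilde p_t^{(i)}]_j&\text{if }g_t^{(i)}\leq0,\\[2pt]
\big([p_{t+1}^{(i)}]_j-[p_t^{(i)}]_j\big)^+&\text{if }g_t^{(i)}>0.
\end{cases} \]
A \emph{move} is a pair $(i,j)$ with $\delta_{t,j}^{(i)}>0$, and its \emph{cost} is $\delta_{t,j}^{(i)}|g_t^{(i)}|$. It is \emph{heavy} if $g_t^{(i)}<-\beta_{t,n}$ for some $n\leq n(j)$, and \emph{light} otherwise. A heavy move in an open layer is charged to the smallest such $n$. A heavy move in a closed layer is not charged. A light move is always charged to $n(j)$. Let $c_{t,n}$ be the total cost charged to $n$, and $c'_{t,n}$ the part due to heavy moves.

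\item \emph{Update the accounts and debts.} Let $\zeta_{t,n}^{(i)}=\sum_{j\text{ closed}}[p_{t+1}^{(i)}]_j$ if $n=r_t$ and $g_t^{(i)}>0$, and $\zeta_{t,n}^{(i)}=0$ otherwise. The \emph{repayment} to level $n$ is $\pi_{t,n}=\ip{\zeta_{t,n}}{g_t}\geq0$. Set
\[ B_{t+1,n}=B_{t,n}+c_{t,n},\qquad Q_{t+1,n}=Q_{t,n}+c'_{t,n}-\pi_{t,n}. \]
\end{enumerate}

The optimality conditions for the two maximizations read
\begin{equation}\label{eq:kkt}
H_t(\tilde p_t)=\big(H_t(p_t)-g_t^-\big)^+,\qquad H_t(p_{t+1})=\big(H_t(\tilde p_t)+g_t^+-\lambda_t\one\big)^+,
\end{equation}
where $\lambda_t\geq0$ vanishes unless $\|p_{t+1}\|_1=1$. Finding $\lambda_t$ amounts to solving a monotone piecewise linear equation with $O(dL)$ breakpoints. A stage therefore takes $O(d\log^2d)$ operations.

\subsection{Upper Bound on the Regret}

\begin{theorem}\label{thm:upper}
For all $T\geq1$ and all $\bo\in([0,1]^d)^T$, the algorithm guarantees
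\[ R_T(\bo)\leq313\,\Psi(\bo)+18. \]
\end{theorem}

\begin{proof}
We only use that each $g_t$ lies in $[-1,1]^d$ and has zero sum. Write $B_n=B_{T+1,n}$, $\beta_n=\beta_{T+1,n}$ and $B=\sum_nB_n$, and set $\beta_{-1}=1$.

By \eqref{eq:kkt}, we have $\tilde p_t^{(i)}=p_t^{(i)}$ if $g_t^{(i)}\geq0$, and $p_{t+1}^{(i)}\leq\tilde p_t^{(i)}\leq p_t^{(i)}$ if $g_t^{(i)}\leq0$. In particular $g_t^{(i)}\neq0$ for every move $(i,j)$. The same equations give, for all $i$ and $j$,
\begin{equation}\label{eq:moves}
\beta_{t,n(j)}\,\delta_{t,j}^{(i)}\leq w_j|g_t^{(i)}|,\qquad
[p_{t+1}^{(i)}]_j-[p_t^{(i)}]_j\leq\operatorname{sgn}(g_t^{(i)})\,\delta_{t,j}^{(i)}.
\end{equation}
We also record that
\begin{equation}\label{eq:widths}
k_n\sum_{j:\,n(j)\geq n}w_j=k_n8^{1-2^n}=2^{2-2^n}.
\end{equation}
These numbers are at most $2$, and their sum is at most $4$. In particular $\|\zeta_{t,n}\|_{[k_n]}\leq2$.

\medskip\noindent\emph{Step 1: the regret is covered by charges and repayments.}
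Let $e$ be a vertex of $\Delta_d$. First-order optimality and the three-point identity for Bregman divergences give
\[ \ip{e-\tilde p_t}{-g_t^-}\leq D_t(e,p_t)-D_t(e,\tilde p_t),\qquad
\ip{e-p_{t+1}}{g_t^+}\leq D_t(e,\tilde p_t)-D_t(e,p_{t+1}). \]
Set $H_0=0$ and $D_0=0$. The function $H_t-H_{t-1}$ is nondecreasing and vanishes at $0$, and $\|e-p_t\|_1\leq2$. Hence $(D_t-D_{t-1})(e,p_t)\leq2(H_t(1)-H_{t-1}(1))$. Since $H_T(1)\leq B/30$, summing over $t$ yields
\[ \sum_t\ip{e}{g_t}\leq\frac B{15}+\sum_t\big(\ip{p_{t+1}}{g_t^+}-\ip{\tilde p_t}{g_t^-}\big). \]
As $g_t$ has zero sum, $\ip{x_t}{g_t}=\ip{y_t}{g_t}$. Splitting each coordinate into layers, we get
\[ \ip{p_{t+1}}{g_t^+}-\ip{\tilde p_t}{g_t^-}-\ip{y_t}{g_t}
\leq\sum_i\sum_{j\text{ open}}\delta_{t,j}^{(i)}|g_t^{(i)}|+\sum_n\pi_{t,n}. \]
Every move in an open layer is charged, and the charges total at most $B$. Therefore
\begin{equation}\label{eq:step1}
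R_T\leq\frac{16}{15}B+\sum_{t,n}\pi_{t,n}.
\end{equation}

\medskip\noindent\emph{Step 2: the repayments.}
Consider a level $n$ that receives a positive repayment. Let $t_n$ be the last stage at which it does, and let $\pi_n^*=\pi_{t_n,n}$. Since $Q_{t_n,n}>0$, the earlier repayments total less than the earlier heavy charges, hence less than $B_n$.

The stages $t_n$ are distinct, because $r_{t_n}=n$. So the vectors $\zeta_{t_n,n}/2$, completed by zeros, form an allocation. Use it in \eqref{eq:psi} with parameter $\pi_n^*$ at level $n$. By \eqref{eq:f}, this gives $\Psi\geq\frac38\sum_n\pi_n^*$. Thus
\begin{equation}\label{eq:step2}
\sum_{t,n}\pi_{t,n}\leq B+3\Psi.
\end{equation}
It remains to bound $B$, which we do by building a second allocation.

\medskip\noindent\emph{Step 3: from the moves to condition \textup{(A1)}.}
To a move $(i,j)$ charged to $n$ at stage $t$, assign the mass
\[ \delta_{t,j}^{(i)}\max\big\{1,\ \beta_{t,n}/|g_t^{(i)}|\big\}. \]
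Let $z_{t,n}^{(i)}$ be the sum of these masses over $j$. Since $\max\{1,\beta/|y|\}f_\beta(y)=|y|$, we have
\begin{equation}\label{eq:cost}
c_{t,n}=\ip{z_{t,n}}{f_{\beta_{t,n}}(g_t)}.
\end{equation}
Each mass is at most $w_j$. For a heavy move it equals $\delta_{t,j}^{(i)}$, and for a light move this follows from \eqref{eq:moves}. Only layers of level at least $n$ are charged to $n$, so \eqref{eq:widths} gives $\sum_nk_n\|z_{t,n}\|_\infty\leq4$.

Now fix a coordinate $i$ that has a move, and let $j$ be the smallest index such that $(i,j)$ is a move. Then $\sum_nz_{t,n}^{(i)}\leq u_{j-1}$. If $j<L$, we have $u_{j-1}=8u_j\leq8\max\{p_t^{(i)},p_{t+1}^{(i)}\}$. If $j=L$, we have $u_{j-1}=8^{1-L}\leq8/d$. Summing over $i$, and recalling that $\zeta_{t,n}\neq0$ for at most one $n$, we obtain
\begin{equation}\label{eq:A1}
\sum_n\|z_{t,n}\|_1\leq24,\qquad\sum_n\|z_{t,n}+\zeta_{t,n}\|_{[k_n]}\leq24+4+2=30.
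\end{equation}

\medskip\noindent\emph{Step 4: condition \textup{(A2)} nearly holds.}
We claim that for every $n$,
\begin{equation}\label{eq:A2}
\sum_t\ip{z_{t,n}+\zeta_{t,n}}{g_t}\geq-\beta_n-\beta_{n-1}.
\end{equation}
A light move of level $n$ has $g_t^{(i)}\geq-\beta_{t,n}$. It therefore contributes at least $\beta_{t,n}\operatorname{sgn}(g_t^{(i)})\delta_{t,j}^{(i)}$ to the left-hand side. Let
\[ M_t=\sum_i\sum_{j:\,n(j)=n}[p_t^{(i)}]_j\in[0,1]. \]
Heavy moves have $g_t^{(i)}<0$, so by \eqref{eq:moves} the light moves of stage $t$ contribute at least $\beta_{t,n}(M_{t+1}-M_t)$. Since $M_1=0$ and $\beta_{t,n}$ is nondecreasing in $t$, summation by parts shows that these terms total at least $-\beta_n$.

The heavy moves and the vectors $\zeta_{t,n}$ contribute exactly $\sum_t(\pi_{t,n}-c'_{t,n})=-Q_{T+1,n}$. The debt of level $n$ can increase at stage $t$ only if $n<r_t$, which forces $Q_{t,n}\leq0$. A heavy move charged to $n$ has $|g_t^{(i)}|\leq\beta_{n-1}$. This follows from the minimality of $n$ if $n\geq1$, and from boundedness if $n=0$. So the increase is at most $\beta_{n-1}\|p_t-\tilde p_t\|_1\leq\beta_{n-1}$. Hence $Q_{T+1,n}\leq\beta_{n-1}$, which proves \eqref{eq:A2}.

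\medskip\noindent\emph{Step 5: the value of the allocation.}
Let $F_n=\sum_t\ip{z_{t,n}}{f_{\beta_n}(g_t)}$. By \eqref{eq:cost} and the monotonicity of $\beta f_\beta$, we have $\sum_tB_{t,n}c_{t,n}\leq B_nF_n$. By \eqref{eq:f} and \eqref{eq:A1}, we have $c_{t,n}\leq\ip{z_{t,n}}{|g_t|}\leq F_n+6\beta_n$. Therefore
\[ B_n(B_n-2^{-n})\leq B_n^2-B_{1,n}^2=\sum_t\big(2B_{t,n}c_{t,n}+c_{t,n}^2\big)\leq B_n(3F_n+6\beta_n), \]
that is, $F_n\geq(B_n-2^{-n})/3-2\beta_n$.

Start from the vectors $z_{t,n}+\zeta_{t,n}$. If the left-hand side of \eqref{eq:A2} is negative, multiply the entries at which $g_t^{(i)}<0$ by the common factor in $[0,1)$ that makes it zero. Call the resulting vectors $z'_{t,n}$. Since $f_{\beta_n}(y)\leq|y|$, this operation loses at most $\beta_n+\beta_{n-1}$ in value, so
\[ \sum_t\ip{z'_{t,n}}{f_{\beta_n}(g_t)}\geq G_n:=\frac{B_n-2^{-n}}3-3\beta_n-\beta_{n-1}. \]
By \eqref{eq:A1}, the family $z'/30$ is an allocation. Moreover $2^n\beta_n=B_n/30\geq G_n/30$ and $\sum_{n\geq0}\beta_n\leq B/30$. Thus
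\[ 30\,\Psi\geq\sum_nG_n\geq\frac{B-2}3-\frac{4B}{30}-1=\frac B5-\frac53, \]
and $B\leq150\Psi+25/3$. With \eqref{eq:step1} and \eqref{eq:step2}, we conclude that $R_T\leq\frac{31}{15}B+3\Psi\leq313\Psi+18$.
\end{proof}

\section{When Outcomes are Known up to Permutations}

\subsection{Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Every sequence $\bo$ satisfies $v(\bo)\geq2^{-22}\,\Psi(\bo)$.
\end{theorem}

We turn an allocation into a random tournament. The difficulty is that the decision maker knows which vectors have not yet been presented. Condition (A2) holds for the whole list, but it may fail for what remains of it. We therefore use each vector in the tournament only with a small probability $\varepsilon$. The lead of the winners is then of order $\varepsilon$, whereas keeping track of the remaining vectors is worth only $O(\varepsilon^{3/2})$.

We use the function $\varphi_\beta(y)=y^2/(\beta+|y|)$. It is even and convex, and it satisfies $\varphi_\beta\leq f_\beta\leq2\varphi_\beta$ and $\varphi_\beta(2y)\leq4\varphi_\beta(y)$. The next lemma is a form of a classical estimate of Klass \cite{klass}.

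\begin{lemma}\label{lem:sum}
Let $Y_1,\dots,Y_T$ be independent, symmetric, bounded random variables, and let $\beta>0$. Then
\[ \E\Big|\sum_tY_t\Big|\geq\frac12\min\Big\{\beta,\ \sum_t\E\varphi_\beta(Y_t)\Big\}. \]
\end{lemma}

\begin{proof}
Let $S=(\sum_tY_t^2)^{1/2}$ and $M=\E S$, which we may assume positive. Khintchine's inequality gives $\E|\sum_tY_t|\geq M/2$. Let $S_t$ be defined as $S$ with $Y_t$ omitted. It is independent of $Y_t$, and $\E S_t\leq M$. By Jensen's inequality, with $0/0=0$,
\[ M=\sum_t\E\frac{Y_t^2}{S}\geq\sum_t\E\frac{Y_t^2}{S_t+|Y_t|}\geq\sum_t\E\varphi_M(Y_t). \]
So either $M\geq\beta$ or $M\geq\sum_t\E\varphi_\beta(Y_t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a strategy, an allocation $z$ and parameters $\beta_n$. Let $F_n=\sum_t\ip{z_{t,n}}{f_{\beta_n}(g_t)}$. If $F_n=0$, we set $z_{t,n}=0$ for all $t$ and call level $n$ \emph{idle}. For the other levels, we may assume $F_n=2^n\beta_n$ without decreasing the sum in \eqref{eq:psi}. Indeed, if $F_n>2^n\beta_n$ we scale down the vectors $z_{t,n}$, and if $F_n<2^n\beta_n$ we decrease $\beta_n$.

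\subsubsection{A random element of the orbit}
Let $\varepsilon=2^{-16}$. For $j\in[L]$ and $n=n(j)$, define
\[ m_{t,j}=2^{-n}\|z_{t,n}\|_{[k_n]},\qquad
\hat z_{t,j}=\frac{z_{t,n}}{\|z_{t,n}\|_{[k_n]}},\qquad
q_{t,j}=\hat z_{t,j}+(1-\|\hat z_{t,j}\|_1)\frac{\one}{d}, \]
with $\hat z_{t,j}=0$ if $z_{t,n}=0$. By (A1), $\sum_jm_{t,j}\leq1$. The vector $q_{t,j}$ lies in $\Delta_d$, and its entries are at most $2/k_n\leq2^{1-j}$. It is therefore a mixture of uniform distributions on subsets of $[d]$ of size $2^{j-1}$. Let $A_{t,j}$ be a random subset drawn from this mixture.

A clock runs through $[0,L)$, and \emph{phase} $j$ is the interval $[L-j,L-j+1)$. The phases thus occur in the order $L,L-1,\dots,1$. Each vector $\omega_t$ receives an arrival time $\tau_t$, which has density $\varepsilon m_{t,j}$ on phase $j$ and equals $+\infty$ with the remaining probability. The vectors are presented in order of arrival. All random choices in the construction are independent.

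Phase $j$ starts with a set $S_j$ of $2^j$ contestants, grouped in pairs, where $S_L=[2^L]$. When $\omega_t$ arrives in phase $j$, one member of each pair is selected by a fair coin. The selected decisions receive the entries of $\omega_t$ indexed by $A_{t,j}$, in uniformly random order. All other decisions receive the remaining entries, in uniformly random order. At the end of the phase, the member of each pair with the larger total \emph{over this phase} enters $S_{j-1}$, ties being broken by a fair coin. Let $I$ be the only element of $S_0$.

The vectors with $\tau_t=+\infty$ are presented last, each permuted uniformly at random. On these, both $I$ and the decision maker have zero expected centered gain. The resulting sequence always belongs to $[\bo]$.

Given the history before a phase, each contestant survives it with probability $1/2$. By induction, $I$ is uniform on $S_{j-1}$ given the history up to the end of phase $j$.

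\subsubsection{The lead of the winner}
Fix a phase $j$ whose level is not idle, and drop the index $j$ from $m$, $\hat z$, $q$ and $A$. Write $\beta=\beta_{n(j)}$, $\varphi=\varphi_\beta$, $k=2^{j-1}$ and $\kappa=k/(d-k)\in(0,1]$. Let $\mu_t=\ip{q_t}{g_t}=\ip{\hat z_t}{g_t}$. Our normalization reads $\sum_tm_t\ip{\hat z_t}{f_\beta(g_t)}=\beta$. Hence
\begin{equation}\label{eq:phase}
\sum_tm_t\mu_t\geq0,\qquad\sum_tm_t\ip{q_t}{\varphi(g_t)}\geq\frac\beta2,\qquad\sum_tm_tf_\beta(\mu_t)\leq2\beta.
\end{equation}
The first inequality is (A2). The third uses $\varphi(\mu_t)\leq\ip{\hat z_t}{\varphi(g_t)}$, which follows from convexity, $\varphi(0)=0$ and $\|\hat z_t\|_1\leq1$.

Suppose that $\omega_t$ arrives in this phase, and condition on $A_t$. Let $U$ and $V$ be the centered gains of the selected and the unselected member of a pair. They are independent and uniform on the entries of $g_t$ inside and outside $A_t$, respectively. If $U$ has mean $\alpha$, then $V$ has mean $-\kappa\alpha$. By Jensen's inequality,
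\[ \E\varphi(U-V)\geq\E\varphi(U+\kappa\alpha)\geq\varphi((1+\kappa)\alpha)\geq\varphi(\kappa\alpha). \]
Also $\varphi(U)\leq4\varphi(U/2)\leq2\varphi(U+\kappa\alpha)+2\varphi(\kappa\alpha)$. Thus $\E\varphi(U)\leq4\,\E\varphi(U-V)$. Averaging over $A_t$ gives $\E\varphi(U-V)\geq\ip{q_t}{\varphi(g_t)}/4$.

Let $Y_t$ be the gain of the first member of the first pair minus that of its partner if $\omega_t$ arrives in this phase, and let $Y_t=0$ otherwise. These variables are independent and symmetric, and $\sum_t\E\varphi(Y_t)\geq\varepsilon\beta/8$ by \eqref{eq:phase}. The winner of this pair exceeds the average of the pair by $\frac12|\sum_tY_t|$, and all pairs have the same law. Recall that $I$ is conditionally uniform among the winners. By Lemma~\ref{lem:sum}, the expected total of $I$ over the phase exceeds the expected average total of $S_j$ by at least
\begin{equation}\label{eq:lead}
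\varepsilon\beta/32.
\end{equation}

\subsubsection{The advantage of the decision maker}
When $\omega_t$ arrives in the phase, each member of $S_j$ has expected centered gain $(1-\kappa)\mu_t/2$, and each other decision has expected centered gain $-\kappa\mu_t$. For a time $\rho$ in the phase, let $O_\rho\in[0,1]$ be the mass that the strategy puts outside $S_j$ after seeing the vectors that arrived strictly before $\rho$. (Set $O_\rho=0$ if all vectors have arrived.) The expected total of the decision maker over the phase exceeds the expected average total of $S_j$ by
\[ W=-\frac{1+\kappa}2\int\sum_t\varepsilon m_t\mu_t\,\E[O_\rho\mid\tau_t=\rho]\,\mathrm d\rho, \]
where the integral is over the phase.

By independence, the history before $\rho$ has the same law given $\tau_t=\rho$ as given $\tau_t\geq\rho$. So $\E[O_\rho\mid\tau_t=\rho]=\E[O_\rho\,\xi_t(\rho)]$, where $\xi_t(\rho)$ is the indicator of $\{\tau_t\geq\rho\}$ divided by its probability. Since $\sum_tm_t\mu_t\geq0$, it follows that
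\[ W\leq\varepsilon\int\E\Big|\sum_tm_t\mu_t\big(\xi_t(\rho)-1\big)\Big|\,\mathrm d\rho. \]
For fixed $\rho$, the variables $\xi_t(\rho)-1$ are independent and centered. As $\PP[\tau_t<\rho]\leq\varepsilon$, their first and second absolute moments are at most $2\varepsilon$. We bound the terms with $|\mu_t|\leq\beta$ in $L^2$ and the others in $L^1$. Using $m_t\leq1$ and \eqref{eq:phase}, we get
\begin{equation}\label{eq:adv}
\frac W\varepsilon\leq\Big(2\varepsilon\sum_{|\mu_t|\leq\beta}m_t\mu_t^2\Big)^{1/2}+2\varepsilon\sum_{|\mu_t|>\beta}m_t|\mu_t|
\leq(2\sqrt\varepsilon+4\varepsilon)\beta\leq\frac\beta{64}.
\end{equation}

\subsubsection{Lower bound on the expected regret}
By \eqref{eq:lead} and \eqref{eq:adv}, phase $j$ contributes at least $\varepsilon\beta_{n(j)}/64=2^{-22}\beta_{n(j)}$ to the expected regret against $I$. No vector arrives in the phases of an idle level. The expected regret is therefore at least $2^{-22}\sum2^n\beta_n$, where the sum is over the levels that are not idle. Some element of $[\bo]$ gives at least this regret. Since the strategy, the allocation and the parameters were arbitrary, the theorem follows.\qed

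\subsection{Simultaneous Optimality}

\begin{theorem}\label{thm:main}
Let $C=313\cdot2^{22}$. The following hold for all $d\geq2$ and $T\geq1$.
\begin{enumerate}[(i)]
\item The algorithm of Section~\ref{sec:algo} guarantees $R_T(\bo)\leq C\,v(\bo)+18$ for all $\bo\in([0,1]^d)^T$.
\item Let $\Phi$ be an invariant function with values in $[0,+\infty]$. If some strategy guarantees $R_T\leq\Phi$ on all sequences, then the algorithm guarantees $R_T\leq C\Phi+18$.
\item On every invariant class $\mathcal C$, the regret of the algorithm is at most $C\,v(\mathcal C)+18$, and
\[ 2^{-22}\sup_{\mathcal C}\Psi\leq v(\mathcal C)\leq313\sup_{\mathcal C}\Psi+18. \]
\item Every sequence satisfies $2^{-22}\,\Psi(\bo)\leq v(\bo)\leq385\,\Psi(\bo)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i)--(iii) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since $v(\bo)\leq\Phi(\bo)$ in (ii) and $v(\bo)\leq v(\mathcal C)$ for $\bo\in\mathcal C$ in (iii).

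It remains to prove the upper bound in (iv). Let $b=\max_t\|g_t\|_\infty$, which we may assume positive, and let $P=\sum_t\max_ig_t^{(i)}$. Both are invariant. Uniform play has regret at most $P$. Since $\Psi$ is positively homogeneous in $(g_t)$, running the algorithm on the vectors $g_t/b$ has regret at most $313\Psi+18b$. Hence $v(\bo)\leq313\Psi+18\min\{P,b\}$.

Now build an allocation at level $0$. Put mass $1/4$ on a largest entry of each $g_t$, and an additional mass $\min\{1,P/b\}/4$ on one entry of absolute value $b$. Conditions (A1) and (A2) hold, and the choice $\beta_0=b$ gives $\Psi\geq\min\{P,b\}/4$.
\end{proof}

Two natural strengthenings of (i) are false. Let $v'(\bo)$ be defined as $v(\bo)$, except that the stages may not be reordered.

\begin{proposition}\label{prop:sharp}
Let $C>0$. There exist $d$ and $T$ such that no strategy guarantees $R_T\leq Cv$ on all sequences. There also exist $d$ and $T$ such that no strategy guarantees $R_T\leq C(v'+1)$ on all sequences.
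\end{proposition}

\begin{proof}
We use three bounds from \cite{kp}. One can guarantee regret $\sqrt T$ for $1$-sparse gains, $\sqrt{2T}$ for $2$-sparse gains, and $\sqrt{2T\log(d)/d}+\log d$ for $1$-sparse losses.

For the first claim, fix $T>4C^2$ and a small $\delta>0$. The constant sequence $\delta e_1$ has $v\leq\delta\sqrt T$. On this sequence, a strategy with $R_T\leq Cv$ must therefore play $x_t^{(1)}>1/2$ at some stage $t$. Replace $\omega_t$ by $\one-e_1$ and all later vectors by $0$. The regret becomes at least $1/2-\delta T$, whereas uniform play shows that $v\leq\delta T+1/d$. This is a contradiction for small $\delta$ and large $d$.

For the second claim, draw the vectors independently from $\delta(e_1+e_2)$, $\one-e_1$ and $\one-e_2$, with probabilities proportional to $1$, $\delta$ and $\delta$. All decisions have the same mean. So every strategy has expected regret at least $\frac12\E|\sum_t(\omega_t^{(1)}-\omega_t^{(2)})|$, which is of order $\sqrt{\delta T}$ for large $T$. A decision maker who knows which stages are of the first type can treat them with a separate algorithm, so
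\[ v'\leq\delta\sqrt{2T}+\sqrt{2T\log(d)/d}+\log d. \]
Take $\delta$ small, then $d$ large, then $T$ large.
\end{proof}

\section{When Outcomes Lie in a Permutation-Invariant Set}

\subsection{The Minimax Rate}

Let $\Omega\subset[0,1]^d$ be nonempty, compact and stable under permutations of the coordinates. Consider finitely supported random pairs $(\omega,z)\in\Omega\times\mathbb R_+^d$, write $g=\omega-\bar\omega\one$, and define
\[ \sigma^2(k)=\sup\big\{\E\ip{z}{g^2}\ :\ \|z\|_{[k]}\leq1\text{ a.s.},\ \E\ip zg\geq0\big\},\qquad
\Gamma(\Omega)=\sum_{n=0}^N2^n\sigma^2(k_n). \]
The function $\sigma^2$ is nonincreasing and at most $1$, so
\begin{equation}\label{eq:gamma}
\Gamma(\Omega)\leq\sum_{j=1}^L\sigma^2(2^j)\leq L.
\end{equation}

\begin{theorem}\label{thm:sets}
Let $\Gamma=\Gamma(\Omega)$. For all $T$, the algorithm has regret at most $313\sqrt{T\Gamma}+18$ on $\Omega^T$. If $T\Gamma\geq8(\log_2d)^2$, then $v(\Omega^T)\asymp\sqrt{T\Gamma}$.
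\end{theorem}

\begin{proof}
Given an allocation for a sequence in $\Omega^T$, let $T_n=\sum_t\|z_{t,n}\|_{[k_n]}$ and $V_n=\sum_t\ip{z_{t,n}}{g_t^2}$. Drawing $t$ with probability proportional to $\|z_{t,n}\|_{[k_n]}$, and normalizing $z_{t,n}$, shows that $V_n\leq T_n\sigma^2(k_n)$. The $n$-th term of \eqref{eq:psi} is at most $\min\{2^n\beta_n,V_n/\beta_n\}\leq\sqrt{2^nV_n}$. Since $\sum_nT_n\leq T$, the Cauchy--Schwarz inequality gives $\Psi\leq\sqrt{T\Gamma}$. The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound, let $T_n=2^n\sigma^2(k_n)T/(2\Gamma)$ and $V_n=T_n\sigma^2(k_n)$. By compactness and Carath\'eodory's theorem in the plane, $\sigma^2(k_n)$ is attained by a law with at most three atoms. To an atom $(\omega,z)$ of probability $\theta$, devote $\lceil\theta T_n\rceil$ stages with outcome $\omega$, and set $z_{t,n}=z\,\theta T_n/\lceil\theta T_n\rceil$ on them. This uses at most $T/2+3L$ stages, and $T\geq8L$ by \eqref{eq:gamma}. Fill the other stages arbitrarily.

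We obtain an allocation with $\sum_t\ip{z_{t,n}}{g_t^2}=V_n$. If $V_n\geq2^n$, the choice $\beta_n=\sqrt{V_n/2^n}\geq1$ makes the $n$-th term of \eqref{eq:psi} equal to $\sqrt{2^nV_n}$. Otherwise $\sqrt{2^nV_n}<2^n$. Hence
\[ \Psi\geq\sum_n\big(\sqrt{2^nV_n}-2^n\big)=\sqrt{T\Gamma/2}-L\geq\sqrt{T\Gamma/8}, \]
and Theorem~\ref{thm:main}(iii) concludes the proof.
\end{proof}

\subsection{Gains and Losses Bounded in a Symmetric Norm}

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ that is invariant under permutations and sign changes of the coordinates, with $\|e_1\|=1$. Put
\[ K=\{y\in\mathbb R_+^d:\|y\|\leq1\},\qquad a_k=1/\|\one_{[k]}\|. \]
Such a norm is monotone on $\mathbb R_+^d$. Hence $1=a_1\geq\dots\geq a_d\geq1/d$, and the $k$-th largest entry of any $y\in K$ is at most $a_k$. Averaging over permutations also gives $\bar y\leq a_d$. Gains in $K$ correspond to $\Omega=K$, and losses in $K$ to $\Omega=\one-K$.

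\begin{theorem}\label{thm:norms}
For every such norm,
\[ \Gamma(K)\asymp\sum_{k=1}^d\frac{a_k^2}k,\qquad
\Gamma(\one-K)\asymp a_d\Big(\log\frac1{a_d}+\sum_{k=1}^d\frac{a_k}k\Big). \]
\end{theorem}

\begin{proof}
Let $m_n=k_n/2\leq d/2$. Cut $[d]$ into blocks starting at $m_0=1,m_1,\dots,m_N$. The $n$-th block lies below $k_{n+1}$, so its harmonic sum is at most $2^{n+2}$. For every nonincreasing nonnegative sequence $(b_k)$, it follows that
\begin{equation}\label{eq:blocks}
\sum_{k=1}^d\frac{b_k}k\leq4\sum_{n=0}^N2^nb_{m_n}.
\end{equation}

\emph{Gains.} We have $g^2\leq\omega^2+\bar\omega^2\one$. If $\|z\|_{[k]}\leq1$ and $k\leq d$, both $\ip z{\omega^2}$ and $\bar\omega^2$ are at most the mean of the $k$ largest entries of $\omega^2$. So
\begin{equation}\label{eq:gains}
\ip z{g^2}\leq\frac2k\sum_{i\leq k}a_i^2.
\end{equation}
Summing over $k=2^j$ in \eqref{eq:gamma} gives $\Gamma(K)\leq4\sum_ia_i^2/i$.

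Conversely, take $\omega=a_{m_n}\one_{[m_n]}$ and $z=\one_{[m_n]}/k_n$. Then $g\geq a_{m_n}/2$ on the support of $z$, so $\sigma^2(k_n)\geq a_{m_n}^2/8$. We conclude by \eqref{eq:blocks}.

\emph{Losses.} Here $g=\bar\ell\one-\ell$ with $\ell\in K$. The constraint $\E\ip zg\geq0$ implies $\E\ip z\ell\leq a_d$. For any $m\in[d]$, all but the $m$ largest entries of $\ell$ are at most $a_m$. Since $g^2\leq\ell^2+a_d^2\one$, we get
\[ \sigma^2(k)\leq a_d^2+\min\{a_d,\ a_da_m+m/k\}\leq2a_da_m+\min\{a_d,m/k\}. \]
Take $k=2^j$ and $m=2^{\lfloor j/2\rfloor}$, and sum over $j$. The first terms total $O(a_d\sum_ka_k/k)$, and the second terms total $O(a_d+a_d\log(1/a_d))$. As $\sum_ka_k/k\geq1$, the upper bound follows.

Conversely, fix $n$ and an integer $r\leq d/2$ with $k_na_d\leq4ra_r$. Give probability $1/2$ to each of the pairs
\[ (\ell,z)=\Big(a_d(\one-\one_{[m_n]}),\ \frac{\one_{[m_n]}}{k_n}\Big)
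\qquad\text{and}\qquad
(\ell,z)=\Big(a_r\one_{[r]},\ \frac{a_d\one_{[r]}}{4ra_r}\Big). \]
Both satisfy $\|z\|_{[k_n]}\leq1$. The first has $\ip zg\geq a_d/4$. The second has $\ip zg\geq-a_d/4$ and $\ip z{g^2}\geq a_da_r/16$. Hence $\sigma^2(k_n)\geq a_da_r/32$.

The choice $r=m_n$ is always allowed, and with \eqref{eq:blocks} it gives the term $a_d\sum_ka_k/k$. The choice $r=1$ is allowed when $k_n\leq4/a_d$, which holds for $n=0$. The largest such $n\leq N$ has $k_{n+1}>1/a_d$, because $d\geq1/a_d$. Hence $2^{n+2}\geq\log_2(1/a_d)$, which gives the term $a_d\log(1/a_d)$.
\end{proof}

Since $a_d\leq a_k$ and $a_d\log(1/a_d)\leq1$, the rate for losses never exceeds the rate for gains by more than a constant factor. The second row of Figure~\ref{fig:rates} is the case $a_k=k^{-1/p}$. For the norm $\max\{\|y\|_\infty,\|y\|_1/s\}$, the set $K$ is the convex hull of the $s$-sparse vectors of $[0,1]^d$, and $a_k=\min\{1,s/k\}$. The two formulas then give $\log(2s)$ and $s\log(d)/d$, in agreement with \cite{kp}.

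\section{When the Sparsity Level Varies}

\subsection{Matching Upper and Lower Bounds}

For gains of unknown sparsity, \cite{kp} obtains the bound $7\sqrt{T\log s^*}+4s^*/\sqrt T$, where $s^*$ is the largest sparsity level encountered. We determine the dependence on the whole list of levels, at every horizon.

\begin{theorem}\label{thm:varying}
Let $s_1,\dots,s_T\in[d]$. Let $\mathcal C$ be the class of gain sequences that, after reordering, have at most $s_t$ nonzero entries at stage $t$. For $n\geq0$, let $T_n$ be the number of $t$ with $2^n\leq\log_2(2s_t)<2^{n+1}$. Then
\[ v(\mathcal C)\asymp\sum_{n\geq0}\min\big\{T_n,\sqrt{2^nT_n}\big\}, \]
and the algorithm attains this order without knowing the $s_t$.
\end{theorem}

\begin{proof}
The right-hand side is at least $1$. By Theorem~\ref{thm:main}(iii), it suffices to estimate $\sup_{\mathcal C}\Psi$.

Let $\Psi^\circ\geq\Psi$ be defined without condition (A2). It is subadditive when the stages are split into groups, because $\min\{a,b+c\}\leq\min\{a,b\}+\min\{a,c\}$ for nonnegative numbers. Consider the group counted by $T_n$, and let $s$ be its largest sparsity level. On this group $\Psi^\circ\leq T_n$, by (A1). Moreover, \eqref{eq:gains} does not use (A2), and it holds with $a_i$ replaced by $1$ for $i\leq s$ and by $0$ for $i>s$. The first paragraph of the proof of Theorem~\ref{thm:sets} then gives
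\[ \Psi^\circ\leq\Big(4T_n\sum_{i\leq s}\frac1i\Big)^{1/2}\leq\sqrt{8\cdot2^nT_n}. \]

Conversely, a stage of group $n\geq1$ has $s_t\geq k_{n-1}$. On it, take $\omega_t=\one_{[k_{n-1}/2]}$ and $z_{t,n-1}=\omega_t/k_{n-1}$. This vector has mass $1/2$, and $g_t\geq1/2$ on its support. With $\beta_{n-1}=\sqrt{T_n/2^n}$, level $n-1$ contributes at least $\frac18\min\{T_n,\sqrt{2^nT_n}\}$ to \eqref{eq:psi}. On group $0$, take $\omega_t=e_1$. A separate allocation, with $z_{t,0}=e_1/2$ on this group and $\beta_0=\sqrt{T_0}$, gives $\sqrt{T_0}/8$. The better of the two allocations gives at least half of the total.
\end{proof}

For example, take $T_n=4^N2^{-n}$ stages with $\log_2(2s_t)=2^n$ for each $n\leq N$. The minimax regret has order $(N+1)2^N$, whereas $\sqrt{\sum_t\log_2(2s_t)}=\sqrt{N+1}\,2^N$. Since $N$ grows like $\log\log d$, no algorithm guarantees regret $O(\sqrt{\sum_t\log(2s_t)})$ with a constant independent of $d$.

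\subsection{Discussion}

The constant in Theorem~\ref{thm:main} is large, mostly because of the lower bound, and we have not tried to optimize it. Its best value measures the price of not knowing the assumption, and we leave its determination open.

All our results concern full information. With bandit feedback, the question on sparse gains raised in \cite{kp} was answered up to logarithmic factors by Bubeck, Cohen and Li \cite{bcl}. Our algorithm needs the whole outcome vector, both to center it and to compute its charges. We do not know for which families of permutation-invariant outcome sets a single bandit algorithm can be simultaneously optimal.

\end{document}
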